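# Stability of multistage stochastic linear programs without the filtration distance: exact conditions and their complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the optimal value of a multistage stochastic linear program is controlled by the size of a nonanticipative perturbation alone. The data lie in a cube, the decisions are bounded, and the recourse is relatively complete. For a process with a density and full support, an $L_1$ bound holds uniformly over all programs, normalized by their calm modifications, if and only if the conditional law of the future is Lipschitz in the latest observation for the causal transport distance. For a fixed program, a Lipschitz bound holds at all processes if and only if the two-stage relaxation is always exact. Otherwise no rate of convergence is valid for all processes. For programs with random right-hand sides only, deciding which case occurs is coNEXPTIME-complete, even if one fixed stage problem is repeated.

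**Keywords:** Multistage stochastic programming; Quantitative stability; Calm modification; Filtration distance; Computational complexity

## 1. Introduction

Let $T\ge2$ and let $\boldsymbol\xi=(\boldsymbol\xi_2,\dots,\boldsymbol\xi_T)$ be a process with components in $\mathbb R^s$. Our subject is the $T$-stage stochastic linear program

$$v(\boldsymbol\xi)=\inf\big\{\mathbb E[F(\boldsymbol x,\boldsymbol\xi)]:\ x_1\in D_1,\ \boldsymbol x_t\in D_t(\boldsymbol x_{t-1},\boldsymbol\xi_t)\ \text{a.s.},\ t=2,\dots,T\big\},\tag{1}$$

where $F(x,\xi)=\langle c_1,x_1\rangle+\sum_{t=2}^T\langle c_t(\xi_t),x_t\rangle$ and

$$D_t(x_{t-1},\xi_t)=\{x_t\in X_t\subseteq\mathbb R^n:\ A_tx_t+B_t(\xi_t)x_{t-1}=h_t(\xi_t)\}.\tag{2}$$

The mappings $c_t,B_t,h_t$ are affine, and bold letters denote random vectors. The infimum runs over policies: $x_1$ is deterministic, and $\boldsymbol x_t$ is a Borel function of $\boldsymbol\xi^t=(\boldsymbol\xi_2,\dots,\boldsymbol\xi_t)$.

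To solve (1), one replaces $\boldsymbol\xi$ by a simpler process $\tilde{\boldsymbol\xi}$. A small change of the data can cause a large change of information. For this reason Heitsch, Römisch and Strugarek [10] added a filtration distance to the distance between the paths, and Pflug and Pichler [15] used the nested distance. Küchler [12] needed neither of them for nonanticipative perturbations. He obtained a weighted $L_1$ bound by assuming a Lipschitz-type dependence of the transition laws on the whole history. A similar assumption appears in [19]. When both processes are regular, Hölder bounds for the nested distance in terms of the Wasserstein distance are given in [1,5]. All these regularity conditions are sufficient conditions.

Jiang and Chen [11] set out to remove Küchler's assumption as well, by using two types of calm modifications. Their standing assumptions are relatively complete recourse and a growth condition on optimal solutions. Example 3.1 shows that these two assumptions alone give no Lipschitz or Hölder bound. Some hypothesis on the process or on the program is therefore needed, and we ask for the weakest one.

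Under Assumption 1 below, we answer this question from both sides.

- **Processes (Theorem 2.6).** Among processes with a density and full support, we characterize those for which an $L_1$ bound holds uniformly over all normalized programs. For $T=3$ the condition is Lipschitz continuity of the transition law. For $T\ge4$ it is strictly weaker than Lipschitz continuity of the transition laws in the whole history.
- **Programs (Theorem 2.7).** Either the optimal value always equals that of the two-stage relaxation and is Lipschitz, or grid approximations converge arbitrarily slowly for suitable processes.
- **Complexity (Theorem 2.10).** With random right-hand sides only, telling these two cases apart is coNEXPTIME-complete. The same proof shows that feasibility of multistage adjustable robust linear programs with bounded decisions and polytopal right-hand side uncertainty is coNEXPTIME-complete (Corollary 2.11).

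Earlier hardness results for related problems include #P-hardness of two-stage stochastic programs [7,9] and NP-hardness of adjustable robust programs [4]. PSPACE-hardness is known for multistage problems with decision-dependent probabilities [7] or combinatorial decisions [8]. Our reduction uses two classical devices, the bisection of a computation [16] and the coding of a tape by points of a Cantor set [18].

We write $|\cdot|$ for the maximum norm, $\|\xi\|=\sum_{t}|\xi_t|$ and $\Xi=([0,1]^s)^{T-1}$. Since $v$ depends only on the law $\mu$ of $\boldsymbol\xi$, we also write $v(\mu)$. The value with a prescribed first decision is $v(x_1,\mu)$.

**Assumption 1.** All processes take values in $\Xi$. The sets $X_1:=D_1$ and $X_2,\dots,X_T$ are nonempty polytopes. Moreover, $D_t(x_{t-1},\xi_t)\neq\emptyset$ for all $x_{t-1}\in X_{t-1}$ and $\xi_t\in[0,1]^s$.

This assumption is in force everywhere except in Corollary 2.11.

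**Definition 1.1** (Approximation, [11,12]). A process $\tilde{\boldsymbol\xi}=f(\boldsymbol\xi)$ is an *approximation* of $\boldsymbol\xi$ if $\tilde{\boldsymbol\xi}_t=f_t(\boldsymbol\xi^t)$ for Borel mappings $f_t$, and $f$ maps the support of $\boldsymbol\xi$ into itself.

Let $[\xi]_j$ arise from $\xi$ by rounding each coordinate down to a multiple of $2^{-j}$ in $[0,1)$. Then $\|\xi-[\xi]_j\|\le\delta_j:=(T-1)2^{-j}$. If $\boldsymbol\xi$ has support $\Xi$, the finite scenario tree $[\boldsymbol\xi]_j$ is an approximation of it.

To compare different programs, we normalize them by the constant that a calm modification delivers.

**Definition 1.2** (Calm constant). A number $\Lambda$ is a *calm constant* of (1) if there is a Borel rule with the following property. Given $\xi,\eta\in\Xi$ and a decision sequence $x$ feasible for $\eta$, it returns a sequence $\hat x$ feasible for $\xi$, such that $\hat x_1=x_1$, each $\hat x_t$ depends only on $(x^t,\eta^t,\xi^t)$, and

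$$F(\hat x,\xi)\le F(x,\eta)+\Lambda\|\xi-\eta\|.$$

Every program has a calm constant. As in [11,12], let $\hat x_t$ be the Euclidean projection of $x_t$ onto $D_t(\hat x_{t-1},\xi_t)$. Hoffman's lemma bounds the distance to a nonempty polyhedron by the constraint violation, times a constant that depends only on the constraint matrix. With boundedness, it gives

$$|\hat x_t-x_t|\le H\big(|\hat x_{t-1}-x_{t-1}|+|\xi_t-\eta_t|\big)$$

for some $H$. Now iterate, and use that $F$ is Lipschitz on bounded sets.

**Definition 1.3** (Causal distance, [2,3,13]). A pair $(\boldsymbol\xi,\boldsymbol\eta)$ is *causal* if, for every $t$, $\boldsymbol\eta^t$ and $\boldsymbol\xi$ are conditionally independent given $\boldsymbol\xi^t$. We set

$$\mathsf d(\mu,\nu)=\inf\{\mathbb E\|\boldsymbol\xi-\boldsymbol\eta\|:\ (\boldsymbol\xi,\boldsymbol\eta)\text{ causal},\ \boldsymbol\xi\sim\mu,\ \boldsymbol\eta\sim\nu\}.$$

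In general $\mathsf d$ is not symmetric. For a single random stage it is the Wasserstein distance $W_1$. A process and any of its approximations form a causal pair. The following estimate is the half of the stability bound that needs no regularity.

**Proposition 1.4.** *If $\Lambda$ is a calm constant, then $v(x_1,\mu)\le v(x_1,\nu)+\Lambda\,\mathsf d(\mu,\nu)$ for all $x_1\in D_1$. The same inequality holds for $v(\mu)$ and $v(\nu)$.*

**Proof.** Take a causal pair $(\boldsymbol\xi,\boldsymbol\eta)$ with laws $\mu,\nu$ and a policy $\boldsymbol x$ for $\boldsymbol\eta$. Its modification $\hat{\boldsymbol x}_t$ is a function of $(\boldsymbol\eta^t,\boldsymbol\xi^t)$. By causality, $\mathbb E[\hat{\boldsymbol x}_t\mid\boldsymbol\xi]$ depends only on $\boldsymbol\xi^t$. For fixed $\xi$ the constraints are convex and the cost is linear. Hence $\mathbb E[\hat{\boldsymbol x}\mid\boldsymbol\xi]$ is a policy for $\boldsymbol\xi$, and its expected cost is at most $\mathbb E F(\boldsymbol x,\boldsymbol\eta)+\Lambda\mathbb E\|\boldsymbol\xi-\boldsymbol\eta\|$. ∎

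## 2. Main results

### 2.1. Stable processes

We begin with a countable family of programs that detects the causal distance.

**Definition 2.1** (Test problem). A *test problem* consists of a finite set $Y$ and functions $g_t(y^t,\cdot)$ on $[0,1]^s$, one for each $t$ and each $y^t=(y_2,\dots,y_t)\in Y^{t-1}$. Each function is 1-Lipschitz and is a difference of two maxima of finitely many rational affine functions. The value of the test problem is

$$w(\mu)=\inf\mathbb E\sum_{t=2}^T g_t(\boldsymbol y^t,\boldsymbol\xi_t),$$

where the infimum is over strategies in which $\boldsymbol y_t\in Y$ is a Borel function of $\boldsymbol\xi^t$.

Let $\mu_a$ be the law of the later stages given $\boldsymbol\xi_2=a$. Let $w^y$ be the test problem on these stages that remains after the action $y_2=y$. Backward induction gives

$$w(\mu)=\mathbb E\min_{y\in Y}\{g_2(y,\boldsymbol\xi_2)+w^y(\mu_{\boldsymbol\xi_2})\}.\tag{3}$$

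It also shows that the value is unchanged if all causal pairs $(\boldsymbol\xi,\boldsymbol y)$, that is, randomized strategies, are admitted.

**Lemma 2.2.** *For every test problem there is a program (1) with calm constant 1 such that $v(\mu)=w(\mu)$ for all $\mu$.*

**Proof.** Let $G_t=\max_i\alpha_{t,i}$ be the sum of the convex parts of all the functions $g_t(y^t,\cdot)$. Then

$$g_t(y^t,a)=G_t(a)+\min_j\beta_{t,j}(y^t,a),$$

where the $\alpha_{t,i}$ and $\beta_{t,j}$ are affine in $a$.

At stage $t$ choose a scalar $\rho_t$ and a probability vector $\pi_t(y^t,j)$, and put $m_t(y^t)=\sum_j\pi_t(y^t,j)$. Impose

$$\rho_t\ge\alpha_{t,i}(\xi_t)\ \text{ for all } i,\qquad \sum_{y_t}m_t(y^{t-1},y_t)=m_{t-1}(y^{t-1}),$$

with $m_1=1$. The stage cost is $\rho_t+\sum_{y^t,j}\pi_t(y^t,j)\beta_{t,j}(y^t,\xi_t)$. With slack variables and large bounds, this program has the form (1) and satisfies Assumption 1.

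For given $m_t$, the least stage cost is $\sum_{y^t}m_t(y^t)g_t(y^t,\xi_t)$. The adapted sequences $(m_t)$ describe exactly the randomized strategies, so $v=w$. To modify a decision sequence, keep all $m_t$ and reoptimize the other variables. Since the $g_t$ are 1-Lipschitz, 1 is a calm constant. ∎

The next lemma is a dynamic form of Le Cam's randomization criterion [14]. It is closely related to the duality for causal transport in [3].

**Lemma 2.3.** *We have $\mathsf d(\mu,\nu)=\sup_w\{w(\mu)-w(\nu)\}$, where $w$ ranges over all test problems.*

**Proof.** The inequality "$\ge$" follows from Lemma 2.2 and Proposition 1.4.

For the converse, fix $\mu$. Causality can be expressed by equations $\mathbb E[\varphi(\boldsymbol\eta^t)b(\boldsymbol\xi)]=0$, where $\varphi$ is continuous, and $b$ is bounded and Borel with $\mathbb E[b(\boldsymbol\xi)\mid\boldsymbol\xi^t]=0$. These equations are linear in the joint law. They pass to weak limits because the first marginal is fixed. As $\Xi$ is compact, $\mathsf d(\mu,\cdot)$ is convex and weakly lower semicontinuous.

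Let $Y$ be the grid of mesh $2^{-j}$, and let $\nu_j$ be the image of $\nu$ under $[\cdot]_j$. For $\psi:Y^{T-1}\to\mathbb Q$, let $w_\psi$ be the test problem with total cost $\|\xi-y\|-\psi(y)$. Then

$$w_\psi(\mu)=\inf_\rho\Big\{\mathsf d(\mu,\rho)-\int\psi\,d\rho\Big\},$$

where $\rho$ ranges over the laws on $Y^{T-1}$. The Fenchel–Moreau theorem on this simplex gives

$$\mathsf d(\mu,\nu_j)=\sup_\psi\Big\{w_\psi(\mu)+\int\psi\,d\nu_j\Big\}.$$

The rounding strategy shows that $w_\psi(\nu)\le\delta_j-\int\psi\,d\nu_j$. Thus $\sup_w\{w(\mu)-w(\nu)\}\ge\mathsf d(\mu,\nu_j)-\delta_j$. Let $j\to\infty$ and use lower semicontinuity. ∎

For $2\le t<T$, let $\mu_{\omega,a}$ be the law of $(\boldsymbol\xi_{t+1},\dots,\boldsymbol\xi_T)$ given $\boldsymbol\xi^{t-1}=\omega$ and $\boldsymbol\xi_t=a$. We compose these laws from fixed versions of the transition laws. For $t=2$ the history $\omega$ is empty.

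**Definition 2.4** (Lipschitz forecasts). The process $\boldsymbol\xi$, or its law $\mu$, has *Lipschitz forecasts with constant $\kappa$* if for each $2\le t<T$ there is a Borel set $N_t$ with $\mathbb P(\boldsymbol\xi^t\in N_t)=1$ such that

$$\mathsf d(\mu_{\omega,a},\mu_{\omega,b})\le\kappa|a-b|\qquad\text{whenever }(\omega,a),(\omega,b)\in N_t.\tag{4}$$

Only the latest observation varies in (4), but the whole future is compared. The condition allows us to reverse the direction of $\mathsf d$.

**Lemma 2.5.** *If $\mu$ has Lipschitz forecasts with constant $\kappa$, then*

$$\mathsf d(\nu,\mu)\le(1+2\kappa)^{T-2}\,\mathsf d(\mu,\nu)\qquad\text{for every law }\nu\text{ on }\Xi.$$

**Proof.** We use induction on $T$. For $T=2$, both sides equal $W_1(\mu,\nu)$. Let $T>2$ and $L'=(1+2\kappa)^{T-3}$.

Take a causal pair with laws $\mu,\nu$, and split off the first random stage: $\boldsymbol\xi=(\boldsymbol a,\boldsymbol\xi')$ and $\boldsymbol\eta=(\boldsymbol b,\boldsymbol\eta')$. Let $\pi$ be the law of $(\boldsymbol a,\boldsymbol b)$. Given $(\boldsymbol a,\boldsymbol b)=(a,b)$, the pair $(\boldsymbol\xi',\boldsymbol\eta')$ is almost surely causal, and its first marginal is $\mu_a$. Denote its second marginal by $\nu_{a,b}$ and its expected distance by $e(a,b)$. Then

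$$\mathsf d(\mu_a,\nu_{a,b})\le e(a,b),\qquad \nu_b=\int\nu_{a',b}\,\pi(da'\mid b).$$

Consider a test problem $w'$ on the later stages, and any strategy for it, with total cost function $\Phi$. By Lemma 2.3 and (4), for $\pi$-almost all $(a,b)$ and $\pi(\cdot\mid b)$-almost all $a'$,

$$\int\Phi\,d\nu_{a',b}\ \ge\ w'(\mu_{a'})-e(a',b)\ \ge\ w'(\mu_a)-\kappa|a-a'|-e(a',b).$$

The exceptional sets do not depend on $w'$ or on the strategy. Integrate over $a'$, minimize over strategies, and apply Lemma 2.3 again. This yields

$$\mathsf d(\mu_a,\nu_b)\le R(a,b):=\int\big(\kappa|a-a'|+e(a',b)\big)\,\pi(da'\mid b).$$

For almost every $a$, the law $\mu_a$ has Lipschitz forecasts with constant $\kappa$. The induction hypothesis therefore gives $\mathsf d(\nu_b,\mu_a)\le L'R(a,b)$. Also, $|a-a'|\le|a-b|+|a'-b|$ implies

$$\mathbb E R(\boldsymbol a,\boldsymbol b)\le2\kappa\mathbb E|\boldsymbol a-\boldsymbol b|+\mathbb E\|\boldsymbol\xi'-\boldsymbol\eta'\|.$$

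Applying (3) to both laws, we obtain for every test problem $w$

$$w(\nu)-w(\mu)\le\mathbb E|\boldsymbol a-\boldsymbol b|+L'\,\mathbb E R(\boldsymbol a,\boldsymbol b)\le(1+2\kappa)L'\,\mathbb E\|\boldsymbol\xi-\boldsymbol\eta\|.$$

Take the supremum over $w$ and the infimum over causal pairs. ∎

**Theorem 2.6.**

*(a) Let $\boldsymbol\xi$ have Lipschitz forecasts with constant $\kappa$. Then every program with calm constant $\Lambda$ and every approximation $\tilde{\boldsymbol\xi}$ satisfy*

$$|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|\le(1+2\kappa)^{T-2}\,\Lambda\,\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|.\tag{5}$$

*(b) Conversely, let $\boldsymbol\xi$ have a density and support $\Xi$, and let $L\ge0$. Suppose that every program with calm constant 1 satisfies*

$$v(\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)\le L\,\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|$$

*for all approximations in some $L_1$-neighborhood of $\boldsymbol\xi$. The neighborhood may depend on the program. Then $\boldsymbol\xi$ has Lipschitz forecasts with constant $2L$.*

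**Proof.** (a) If $\nu$ is the law of $\tilde{\boldsymbol\xi}$, then $\mathsf d(\mu,\nu)\le\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|$. Apply Proposition 1.4 in both directions, together with Lemma 2.5.

(b) Fix $2\le t<T$ and a test problem $w$ on the stages after $t$. Put $k(\omega,a)=w(\mu_{\omega,a})$. Fix also a rational point $o\in[0,1]^s$ and rational numbers $\beta$, $r>0$ and $\Delta>2Lr$. Define

$$A=\{(\omega,a):|a-o|<r,\ k(\omega,a)\le\beta-\Delta\},$$
$$B=\{(\omega,a):|a-o|<r,\ k(\omega,a)\ge\beta+\Delta\}.$$

We claim that, for almost every $\omega$, one of $\mathbb P(A\mid\omega)$ and $\mathbb P(B\mid\omega)$ vanishes.

Consider the following test problem. Nothing is paid before stage $t$. At stage $t$ one either stops and pays $\beta$, or continues with $w$. By Lemma 2.2, this is a program with calm constant 1. Its value is $v(\boldsymbol\xi)=\mathbb E\min\{\beta,k(\boldsymbol\xi^t)\}$.

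For $\varepsilon>0$, set $m(\omega)=\min\{\varepsilon,\mathbb P(A\mid\omega),\mathbb P(B\mid\omega)\}$. The conditional law of $\boldsymbol\xi_t$ has a density. Cutting along the first coordinate of $a$, at the least level where the mass $m(\omega)$ is reached, gives Borel sets $A'\subseteq A$ and $B'\subseteq B$ of conditional probability exactly $m(\omega)$. Let $\tilde{\boldsymbol\xi}$ coincide with $\boldsymbol\xi$, except that $\tilde{\boldsymbol\xi}_t=o$ when $\boldsymbol\xi^t\in A'\cup B'$. This is an approximation, and

$$\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|\le2r\,\mathbb E m\le2r\varepsilon.$$

The costs do not involve $\xi_t$. Hence a strategy for $\tilde{\boldsymbol\xi}$ is also a strategy for $\boldsymbol\xi$, with the same cost. Its decision to stop on $A'\cup B'$ depends only on $\omega$. Stopping loses at least $\Delta$ on $A'$, and continuing loses at least $\Delta$ on $B'$. For small $\varepsilon$ we get

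$$\Delta\,\mathbb E m\le v(\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)\le2Lr\,\mathbb E m.$$

Thus $\mathbb E m=0$, which proves the claim.

Remove the null set of histories on which the claim fails. Remove also the points of $A$ with $\mathbb P(A\mid\omega)=0$ and the points of $B$ with $\mathbb P(B\mid\omega)=0$. Doing this for the countably many tuples $(w,o,\beta,r,\Delta)$ leaves a Borel set $N_t$ of probability one.

Suppose that $(\omega,a),(\omega,b)\in N_t$ and $k(\omega,b)-k(\omega,a)>2L|a-b|$ for some $w$. Choose $o$ near $(a+b)/2$, $r$ slightly above $|a-b|/2$, $\beta$ near the mean of the two values of $k$, and $\Delta$ slightly below half their difference. Then $\Delta>2Lr$, $(\omega,a)\in A$ and $(\omega,b)\in B$. This contradicts the construction of $N_t$. Lemma 2.3 now gives (4) with $\kappa=2L$. ∎

For $T=3$, condition (4) says that the transition law is $W_1$-Lipschitz. In the setting of part (b), an assumption of Küchler's type is thus necessary. For general $T$, transition laws that are $W_1$-Lipschitz in the whole history give (4), as one sees by coupling them optimally stage by stage. Example 3.2 shows that the converse fails.

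### 2.2. Stable programs

Now we fix the program and let the process vary. Let $\phi(x_1,\xi)$ be the least value of $F(x,\xi)$ over the sequences $x$ that start with $x_1$ and are feasible for $\xi$. The *two-stage relaxation* reveals the entire path after the first decision:

$$v^\circ(x_1,\mu)=\int\phi(x_1,\xi)\,\mu(d\xi),\qquad v^\circ(\mu)=\inf_{x_1\in D_1}v^\circ(x_1,\mu).$$

Clearly $v^\circ\le v$. By Definition 1.2, $\phi(x_1,\cdot)$ is $\Lambda$-Lipschitz. The next proof repeats, on infinitely many scales, the familiar device of hiding information in small changes of the data (see [10]).

**Theorem 2.7.** *For every program with calm constant $\Lambda$, exactly one of the following holds.*

*(i) We have $v(\mu)=v^\circ(\mu)$ for all laws $\mu$ on $\Xi$. In this case $|v(\boldsymbol\xi)-v(\boldsymbol\eta)|\le\Lambda\,\mathbb E\|\boldsymbol\xi-\boldsymbol\eta\|$ for any two processes.*

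*(ii) For every sequence of positive numbers $\varepsilon_j\to0$, there is a process $\boldsymbol\xi$ with support $\Xi$ such that*

$$\limsup_{j\to\infty}\frac{v([\boldsymbol\xi]_j)-v(\boldsymbol\xi)}{\varepsilon_j}=\infty.$$

**Proof.** The bound in (i) follows from the Lipschitz continuity of $\phi$. It excludes (ii), as the choice $\varepsilon_j=2^{-j}$ shows.

Suppose now that $v>v^\circ$ at some law. Rounding with $[\cdot]_j$ lowers $v$ by at most $\Lambda\delta_j$, by Proposition 1.4. It raises $v^\circ$ by at most the same amount. Hence there is a law $P$, supported on the grid of some level $j_0$, with

$$\gamma:=v(P)-v^\circ(P)>0.$$

Let $|F|\le M$. Choose $q_0\in(0,1)$ with $2Mq_0\le\gamma/16$, and put $q_k=(1-q_0)2^{-k}$ for $k\ge1$. Choose $j_0\le j_1<j_2<\cdots$ such that

$$\Lambda\delta_{j_k}\le q_k\gamma/8,\qquad\varepsilon_{j_k}\le q_k/k.$$

Obtain $P_k$ from $P$ by increasing, in each scenario, the first coordinate of $\xi_2$ by an amount in $(0,2^{-j_k})$. Choose these amounts so that all resulting values of $\xi_2$, over all scenarios and all $k$, are distinct. Under $P_k$ the value of $\xi_2$ identifies the scenario, so $v(x_1,P_k)=v^\circ(x_1,P_k)$. Moreover, rounding at level $j_k$ maps $P_k$ to $P$.

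Let $P_0$ be the uniform law on $\Xi$, and let $\boldsymbol\xi$ have the law $\mu=\sum_{l\ge0}q_lP_l$. The second-stage marginals of the $P_l$ are mutually singular, so their policies can be chosen separately. Therefore

$$v(x_1,\mu)=\sum_{l\ge0}q_l\,v(x_1,P_l),\qquad |v(x_1,\mu)-v^\circ(x_1,P)|\le\gamma/8.\tag{6}$$

Put $j=j_k$ and $r(x_1)=v(x_1,P)-v^\circ(x_1,P)\ge0$. Write $[P_l]_j$ for the rounded laws. A policy for a mixture is a policy for each component, so

$$v(x_1,[\mu]_j)\ge\sum_{l\ge0}q_l\,v(x_1,[P_l]_j).$$

By Proposition 1.4, $v(x_1,[P_l]_j)\ge v(x_1,P_l)-\Lambda\delta_j$ for every $l$. For $l=k$ we have the stronger estimate

$$v(x_1,[P_k]_j)=v^\circ(x_1,P)+r(x_1)\ge v(x_1,P_k)-\Lambda\delta_j+r(x_1).$$

Consequently,

$$v(x_1,[\mu]_j)\ge v(x_1,\mu)+q_kr(x_1)-\Lambda\delta_j.\tag{7}$$

If $r(x_1)<\gamma/2$, then $v^\circ(x_1,P)>v^\circ(P)+\gamma/2$, and (6) gives $v(x_1,\mu)\ge v(\mu)+\gamma/4$. If $r(x_1)\ge\gamma/2$, then $q_kr(x_1)\ge q_k\gamma/2$. In both cases, the right side of (7) is at least

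$$v(\mu)+q_k\gamma/8\ \ge\ v(\mu)+k\gamma\,\varepsilon_{j_k}/8.$$

Taking the infimum over $x_1$ proves (ii). ∎

Outside case (i), therefore, no modulus of continuity works at all processes, even with a constant that depends on the process. We call a program in case (i) *stable*.

### 2.3. Deciding stability

We first show that an unstable program has a witness of exponential size.

Let $S$ be a set of paths, and let a convex set $C_\zeta\subseteq\mathbb R^{nT}$ be given for each $\zeta\in S$. A *selection* on $S$ is a family $x^\zeta\in C_\zeta$ such that $x^\zeta$ and $x^{\zeta'}$ agree in stages $1,\dots,t$ whenever $\zeta$ and $\zeta'$ agree up to stage $t$. In particular, all first-stage parts agree.

**Lemma 2.8.** *If a finite set $S$ has no selection, then some subset of at most $(nT)^{T-1}$ paths has none.*

**Proof.** Assume that $S$ is minimal without a selection, and view it as a tree. Take a node at stage $t<T$. Its children divide the paths through it into sets $S_1,\dots,S_m$. Let $S_0$ be the set of the other paths.

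For $i\ge1$, let $E_i\subseteq\mathbb R^{nt}$ consist of the decisions up to stage $t$ that extend to a selection on $S_i$. Let $E_0$ consist of those decisions up to stage $t$ that agree, at all shared ancestors, with some selection on $S_0$. These sets are convex, and their intersection is empty.

By minimality, the intersection becomes nonempty if any one of $E_1,\dots,E_m$ is omitted. If $m>nt+1$, then any $nt+1$ of the sets intersect, contrary to Helly's theorem. Thus every node has at most $nt+1\le nT$ children. ∎

We use two standard facts [17]. Linear programs are solvable in polynomial time. A feasible rational linear system has a solution of polynomial encoding length, and the vertices of a rational polytope have polynomial encoding length.

**Proposition 2.9.** *If a program is not stable, then $v(P)>v^\circ(P)$ for a law $P$ with at most $(nT)^{T-1}+n$ scenarios. Suppose in addition that the program is rational, has encoding length $\ell$, and is random only in the $h_t$. Then $P$ can be chosen rational with encoding length $2^{\operatorname{poly}(\ell)}$.*

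**Proof.** As in the proof of Theorem 2.7, there is a gap at some law with finite support $S$ and weights $p_\zeta>0$. Write all constraints for the path $\zeta$ as $G(\zeta)x\le g(\zeta)$, and write the cost vector as $c(\zeta)$.

The relaxation is a linear program in vectors $x^\zeta$ with a common first-stage part. By duality, there are $\lambda^\zeta\ge0$ and $u_\zeta\in\mathbb R^n$ with

$$c(\zeta)+G(\zeta)^\top\lambda^\zeta=(u_\zeta,0,\dots,0),\qquad\sum_\zeta p_\zeta u_\zeta=0.\tag{8}$$

Let $I_\zeta$ be the support of $\lambda^\zeta$. Let $C_\zeta$ be the set of sequences that are feasible for $\zeta$ and satisfy the rows in $I_\zeta$ with equality. By complementary slackness, the optimal solutions of the relaxation are exactly the families $x^\zeta\in C_\zeta$ with a common first-stage part. The gap $v>v^\circ$ therefore means that $S$ has no selection.

Take $S'\subseteq S$ from Lemma 2.8. By Carathéodory's theorem, $\sum_{S\setminus S'}p_\zeta u_\zeta$ is a positive combination of at most $n$ of the vectors $u_\zeta$ with $\zeta\notin S'$. Add these paths to $S'$ with their new weights, and renormalize. On the resulting set $S''$, condition (8) still holds. The old relaxed solution is still complementary, and there is still no selection. This proves the first assertion.

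Now let $G$ and $c$ be constant. In the variables $p_\zeta$ and $p_\zeta\lambda^\zeta$, condition (8) is a homogeneous linear system that does not involve the paths. By scaling, we may require $p_\zeta\ge1$, $p_\zeta\lambda^\zeta_i\ge1$ for $i\in I_\zeta$, and $\lambda^\zeta_i=0$ otherwise. We thus obtain weights of exponential encoding length with the same sets $I_\zeta$.

It remains to choose the paths. Let $\Pi$ be the polytope of all families $(\eta^\zeta,x^\zeta)_{\zeta\in S''}$ with the following properties:

- the paths $\eta^\zeta,\eta^{\zeta'}\in\Xi$ agree up to stage $t$ whenever $\zeta,\zeta'$ do;
- the $x^\zeta$ have a common first-stage part;
- each $x^\zeta$ is feasible for $\eta^\zeta$, with equality in the rows $I_\zeta$.

Call a point of $\Pi$ good if its $x$-part can be replaced, within $\Pi$, by one that is nonanticipative for the tree of $S''$. The good points form a convex set. The original paths, together with their relaxed solution, are not good. Hence some vertex of $\Pi$ is not good.

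Give the paths of this vertex the new normalized weights, and call the law $P$. The multipliers in (8) are optimal for its relaxation, since the vertex supplies a complementary solution. Every policy for $P$ is nonanticipative for the tree of $S''$, so no policy is complementary. As the infimum in (1) is attained for a finite law, $v(P)>v^\circ(P)$. ∎

**Theorem 2.10.** *Consider rational programs that satisfy Assumption 1, are listed stage by stage, and are random only in the right-hand sides. Deciding whether such a program is stable is coNEXPTIME-complete. Hardness holds for $s=10$ and one fixed set of data $(c,A,B,h,X)$ used at all stages $t\ge2$. Only $T$ and the single point of $D_1$ vary.*

**Proof.** *Membership.* Guess the law $P$ of Proposition 2.9, and compute $v(P)$ and $v^\circ(P)$ by linear programming. This recognizes the unstable programs in nondeterministic exponential time.

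*The machine.* Fix a NEXPTIME-complete language $\mathcal L$. Fix a nondeterministic one-tape Turing machine for it, with states $1,\dots,Q$, where $Q\ge3$, and with tape alphabet $\{0,1\}$, where 0 is the blank. The input is written in a block code. By standard normalizations we may assume the following.

- The accepting state differs from the initial state and is never entered directly from it.
- The accepting state is entered only with a blank tape. The machine then stays in that state and moves right.
- If $u\in\mathcal L$, some run accepts within $2^{p(|u|)}$ steps, for a fixed polynomial $p$ in the length $|u|$ of the input. If $u\notin\mathcal L$, no run accepts.

Let $r$ be the half-tape that starts at the scanned cell, and let $l$ be the other half, read outwards. Code the configuration with state $q$ as

$$(q/Q,\langle l\rangle,\langle r\rangle)\in[0,1]^3,\qquad \langle r\rangle=\sum_{i\ge1}2r_i3^{-i}.$$

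Put $\varrho(z,z')=Q|z-z'|$, $J_0=[0,1/3]$ and $J_1=[2/3,1]$. Split each instruction into two, according to the value of $l_1$. Instruction $k$ then applies exactly to the configurations in a box $O_k=\{q/Q\}\times J_{l_1}\times J_{r_1}$. Every other configuration is at $\varrho$-distance at least 1 from $O_k$.

The instruction acts by an affine mapping $\Gamma_k$. If it writes $b$, it sets the new state and sends the tape coordinates $(\mathsf l,\mathsf r)$ to

$$\Big(\frac{2b+\mathsf l}{3},\ 3\mathsf r-2r_1\Big)\qquad\text{or}\qquad\Big(3\mathsf l-2l_1,\ \frac{6l_1+2b+3\mathsf r-2r_1}{9}\Big)$$

for a right or a left move, respectively. Thus $\Gamma_k$ is 3-Lipschitz. Let $\sigma_0$ be the initial configuration for the input $u$, and let $\sigma_+$ be the accepting configuration.

*The program.* Let $T=p(|u|)+2$ and $\xi_t=(z_t^1,z_t^2,z_t^3,\theta_t)\in[0,1]^{10}$, with $z_t^i\in[0,1]^3$. At stage $t$ the decision maker stores a copy of $\xi_t$ and chooses labels $y_t^1,y_t^2,y_t^3\in[0,1]$. The first stage is fixed at

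$$z_1=(\sigma_0,\sigma_0,\sigma_+),\qquad y_1=(0,0,1).$$

The cost of stage $t\ge2$ is

$$\sum_{i,j=1}^3\max\big\{|y_t^i-y_{t-1}^j|,\ \varrho(z_t^i,z_{t-1}^j)\big\}+\sum_k\max\big\{y_t^3-3y_t^1,\ e_k(\xi_t)\big\},\tag{9}$$

where

$$e_k(\xi_t)=3\varrho(z_t^1,O_k)+\varrho\big(z_t^3,\Gamma_k(z_t^1)\big)+1-\theta_t.$$

This cost is convex and piecewise linear in the decisions of stages $t-1$ and $t$. With bounded epigraph and slack variables we obtain a program of the required form. It satisfies Assumption 1 and can be written down in polynomial time.

Let $\underline F(\xi)$ be the sum over all stages of the second entries of the maxima in (9). Then $F(x,\xi)\ge\underline F(\xi)$. With the epigraph variables at their least values, equality holds if and only if

$$|y_t^i-y_{t-1}^j|\le\varrho(z_t^i,z_{t-1}^j),\qquad y_t^3-3y_t^1\le e_k(\xi_t)\qquad\text{for all }t,i,j,k.\tag{10}$$

*If $u\notin\mathcal L$, the program is stable.* Let $\mathcal R$ be the set of configurations reachable from $\sigma_0$, and put $\psi(z)=\min\{1,\varrho(z,\mathcal R)\}$. This function is 1-Lipschitz for $\varrho$, with $\psi(\sigma_0)=0$ and $\psi(\sigma_+)=1$. We claim that

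$$\psi(z')-3\psi(z)\le3\varrho(z,O_k)+\varrho(z',\Gamma_k(z))\qquad\text{for all }z,z',k.\tag{11}$$

This is clear if $\psi(z)+\varrho(z,O_k)\ge1/3$. Otherwise, take $\sigma\in\mathcal R$ with $\varrho(z,\sigma)$ arbitrarily close to $\psi(z)$. Then $\varrho(\sigma,O_k)<1$, so $\sigma\in O_k$ and $\Gamma_k(\sigma)\in\mathcal R$. It follows that $\psi(z')\le\varrho(z',\Gamma_k(z))+3\varrho(z,\sigma)$, which proves (11).

Hence the policy $y_t^i=\psi(z_t^i)$ satisfies (10) on every path. So $v(\mu)=v^\circ(\mu)=\int\underline F\,d\mu$ for all $\mu$.

*If $u\in\mathcal L$, the program is not stable.* Let $N=2^{T-2}$, and let $\sigma_0,\dots,\sigma_N=\sigma_+$ be an accepting run. Put $[\alpha_2,\beta_2]=[0,N]$. For $t\ge3$, let $[\alpha_t,\beta_t]$ be the left or the right half of the preceding interval, chosen by a fair coin. The last interval has length 1. Let $P$ be the law of

$$\boldsymbol\xi_t=\big(\sigma_{\alpha_t},\ \sigma_{\lfloor(\alpha_t+\beta_t)/2\rfloor},\ \sigma_{\beta_t},\ \mathbf 1_{\{t=T\}}\big).$$

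In hindsight, (10) can be satisfied on each of these paths. Let $[i,i+1]$ be the last interval. If $\sigma_i$ is not in the initial state, give the label 0 to configurations in the initial state and 1 to all others. If $\sigma_i$ is in the initial state, give the label 1 to $\sigma_+$ and 0 to all others.

Both rules agree with $y_1$. Configurations with different labels have different states, hence distance at least 1. The second inequality in (10) is automatic for $t<T$, because $\theta_t=0$. It holds for $t=T$, because $y_T^1=1$ under the first rule and $y_T^3=0$ under the second. Thus $v^\circ(P)=\int\underline F\,dP$.

However, no policy satisfies (10) on all these paths. Suppose that one does. By the first inequality in (10), a configuration repeated at the next stage keeps its label. In particular, $y_2^1=0$ and $y_2^3=1$. Follow the left half when $y_t^2>0$, and the right half when $y_t^2=0$. Along the resulting path,

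$$y_t^1=0<y_t^3\qquad\text{for all }t.$$

At stage $T$, the configuration $z_T^3$ follows from $z_T^1$ by some instruction $k$. Hence $e_k(\xi_T)=0$, and (10) gives $y_T^3\le3y_T^1=0$. This is a contradiction, so $v(P)>v^\circ(P)$. ∎

The nondeterministic time hierarchy theorem [6] gives $\mathrm{NP}\ne\mathrm{NEXPTIME}$. Thus instability is not in NP. Stability is not in NP either. Otherwise $\mathrm{coNEXPTIME}\subseteq\mathrm{NP}\subseteq\mathrm{EXPTIME}$, and the closure of EXPTIME under complement would give $\mathrm{NEXPTIME}=\mathrm{NP}$. So neither property has polynomial-time verifiable certificates, and this conclusion needs no unproved hypothesis.

**Corollary 2.11.** *Let rational constraints (2) be given, with polytopes $D_1,X_2,\dots,X_T$ and with only the $h_t$ depending on $\xi$. No recourse assumption is made. Let $\mathcal U$ be a polytope of paths, given by rational inequalities. Deciding whether there are $x_1\in D_1$ and mappings $x_t(\xi^t)$ that satisfy all constraints for every $\xi\in\mathcal U$ is coNEXPTIME-complete.*

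**Proof.** Suppose that no such mappings exist. By compactness of the product of the feasible sets, some finite subset of $\mathcal U$ has no selection. By Lemma 2.8, we may assume that it has at most $(nT)^{T-1}$ paths. The families of paths in $\mathcal U$ that follow its tree form a polytope. Those that admit feasible decisions, nonanticipative for this tree, form a convex subset. Some vertex lies outside this subset. It is a certificate of exponential length that can be checked by linear programming.

For hardness, append bounded coordinates $\varrho_t^{ij}$ and $e_{t,k}$ to $\xi_t$ in the construction above. Define $\mathcal U$ by the polyhedral conditions $\varrho_t^{ij}\ge\varrho(z_t^i,z_{t-1}^j)$ and $e_{t,k}\ge e_k(\xi_t)$. Impose (10) on the labels, with these new coordinates as right-hand sides. If $u\notin\mathcal L$, the labels $\psi(z_t^i)$ are feasible. If $u\in\mathcal L$, the bisection paths, with the least admissible new coordinates, defeat every policy. ∎

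**Remark 2.12.** The necessity in Theorem 2.6 concerns the $L_1$ distance and a constant that is uniform over programs. A single program, or an $L_p$ distance with $p>1$, may tolerate rougher processes. Theorem 2.10 concerns exact stability and makes no claim about approximating $\sup_\mu(v(\mu)-v^\circ(\mu))$. Unbounded data are not treated here.

## 3. Examples

In both examples $s=1$. For $|\theta|\le1/2$, let $K_\theta$ be the law on $[0,1]$ with density $1+\theta(2u-1)$. Direct integration gives

$$\int(2u-1)\,K_\theta(du)=\frac{\theta}{3},\qquad W_1(K_\theta,K_{\theta'})=\frac{|\theta-\theta'|}{6}.$$

**Example 3.1** (A hypothesis is needed). Let $T=3$, with constraints $x_3=x_2\in[-1,1]$ and cost $(2\xi_3-1)x_3$. The feasible sets are bounded and do not depend on the data, so Assumptions 1 and 2 of [11] hold. Let $\boldsymbol\xi_2$ be uniform. Given $\boldsymbol\xi_2=a$, let $\boldsymbol\xi_3$ have the law $K_{\theta(a)}$, where

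$$\theta(a)=\tfrac12\sin\big(2\pi\,2^{k^2}a\big)\qquad\text{for }a\in[2^{-k},2^{-k+1}),\ k\ge1.$$

The joint density lies between $1/2$ and $3/2$, and $v(\boldsymbol\xi)=-\frac13\mathbb E|\theta(\boldsymbol\xi_2)|$.

Let $\tilde{\boldsymbol\xi}$ arise by rounding only $\boldsymbol\xi_2$, at level $k^2$. Then

$$v(\tilde{\boldsymbol\xi})=-\tfrac13\mathbb E\big|\mathbb E[\theta(\boldsymbol\xi_2)\mid\tilde{\boldsymbol\xi}_2]\big|.$$

The conditional mean vanishes on $[2^{-k},2^{-k+1})$. Jensen's inequality on the other cells gives

$$v(\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)\ge\frac{2^{-k}}{3\pi},\qquad\text{whereas}\qquad\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|\le2^{-k^2}.$$

No Lipschitz or Hölder bound holds at this process, in any $L_p$ norm.

**Example 3.2** (Beyond Lipschitz transition laws). Let $T=4$, and let $\boldsymbol\xi_2,\boldsymbol\xi_3$ be independent and uniform. Given their values $(a,b)$, let $\boldsymbol\xi_4$ have the law $K_{\theta(a,b)}$, where

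$$\theta(a,b)=\tfrac12\max\{\sqrt a-b,0\}.$$

No version of the last transition law is Lipschitz in the history, since $\partial\theta/\partial a=1/(4\sqrt a)$ on the open set $\{b<\sqrt a\}$.

Nevertheless, (4) holds at $t=3$ with constant $1/12$. At $t=2$, keep $\boldsymbol\xi_3$ unchanged and couple the last stage monotonically. This gives

$$\mathsf d(\mu_a,\mu_{a'})\le\frac16\int_0^1|\theta(a,b)-\theta(a',b)|\,db=\frac{|a-a'|}{24}.$$

By Theorem 2.6, every program with calm constant $\Lambda$ and every approximation satisfy

$$|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|\le\tfrac{49}{36}\,\Lambda\,\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|.$$

Appending independent uniform stages gives such an example for every $T\ge4$.
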